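# Deterministic Matrix Completion by Scaled Projected Gradient Descent with Sample Size Nearly Linear in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a $\mu$-incoherent rank-$r$ matrix, of larger dimension $n$ and condition number $\kappa$, from the entries indexed by a fixed biregular graph. Xu, Li and Lin proved that scaled projected gradient descent converges linearly on Ramanujan graphs with $O(\mu^2\kappa^2nr^2(\kappa^2\vee r))$ samples. We give a stagewise variant that converges linearly from zero with $O((\mu+K)nr\log^2(2\mu r))$ samples on almost every lift of a complete bipartite graph. Here $K\le\mu r$ is a fourth-moment bound on the singular subspaces, which is a constant for typical subspaces in high dimension. One graph serves all matrices that satisfy our deterministic assumptions. On every Ramanujan graph, the same method needs $O(\mu^2nr^2)$ samples. Neither the sample size nor the rate depends on $\kappa$.

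## 1 Introduction

Most guarantees for low-rank matrix completion fix the matrix first and then draw the observed positions at random. Deterministic matrix completion fixes the positions first and asks for a guarantee that covers a whole class of matrices.

### 1.1 Matrix Completion

Let $M^*\in\mathbb R^{n_1\times n_2}$ have rank $r$, and put $n=n_1\vee n_2$. We observe $\mathcal P_\Omega(M^*)$, where $\mathcal P_\Omega$ keeps the entries in a set $\Omega$ of size $m$ and zeroes the others. We regard $\Omega$ as the edge set of a bipartite graph.

Xu, Li and Lin [1] analyzed two factored gradient methods on Ramanujan graphs. Their projected gradient descent (PGD) has a rate that depends on $\kappa$. Their scaled PGD, adapted from [6], has a rate free of $\kappa$. Both sample bounds are cubic in $r$ and polynomial in $\kappa$, although $M^*$ has only about $nr$ degrees of freedom.

### 1.2 Our Contributions

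We reduce the dependence on the rank to nearly linear and remove the dependence on $\kappa$.

| Method | Graph | Sample size (order) |
|---|---|---|
| PGD [1] | Ramanujan | $\mu^2\kappa^2nr^3$ |
| Scaled PGD [1] | Ramanujan | $\mu^2\kappa^2nr^2(\kappa^2\vee r)$ |
| This paper | Ramanujan | $\mu^2nr^2$ |
| This paper | almost every lift | $\mu nr^2\log^2(2\mu r)$ |
| This paper, $K=O(\mu)$ | almost every lift | $\mu nr\log^2(2\mu r)$ |

The last two lines rest on a restricted isometry property of the graph, which replaces the spectral gap. The matrix may depend on the graph. For bounded $\mu$ and $K$, the last line is optimal up to the factor $\log^2(2r)$.

We also weaken the second incoherence assumption of [1]. As stated there, it forces more than 95% of the entries to be observed whenever $r\ge2$ (Proposition 1). Finally, the unchanged scaled PGD iteration of [1] converges at our sample sizes when our method supplies its starting point (Theorem 3).

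These results have limits. The lifts are not explicit. The last line of the table uses projections of the factors that are semidefinite programs, whereas the other two new lines use row-wise projections and run in nearly linear time. The constants are large, and we make no claim about practical performance.

### 1.3 Related Work

Bhojanapalli and Jain [2] stated a bound of order $\mu^2nr^2$ for nuclear norm minimization on expanders. Burnwal and Vidyasagar [3] found a gap in the proof and established recovery under a more restrictive condition. Lee et al. [4] state the bound $\mu^2nr^2$ for symmetric matrices and leave the rectangular case open. Li, Liang and Risteski [5] analyze alternating minimization under a spectral condition that depends on $\kappa$. To our knowledge, no earlier algorithmic guarantee of this deterministic kind on nearly Ramanujan graphs goes below $nr^2$.

For random sampling, Cai, Lu and You [7] give a nearly optimal nonconvex method, and Hariri [8] attains the optimal order $\mu nr\log n$. Both results concern a matrix that is fixed before the sample is drawn.

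We borrow several ideas:

- Kelner et al. [9] reduce the error in stages while setting aside a few rows and columns.
- The max norm was used for deterministic completion in [10]. Uniform bounds related to one side of our isometry property appear in [11].
- Our proof of that property follows the multilevel Maurey argument of compressed sensing [12, 13].
- Sum-of-squares certificates for fourth moments come from [14].
- Our correction step combines conditional gradients [15], approximate projections [16], and filtering with a Schatten-norm potential [17].

### 1.4 Notations and Organization

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The $i$-th row of $X$ is $X_i$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. For a set $I$ of rows, $X_I$ is $X$ with all other rows zeroed. For a set $\mathcal L$ of entries, $F_{\mathcal L}$ is defined likewise. With $p=m/(n_1n_2)$, put
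$$\langle F,F'\rangle_\Omega=p^{-1}\langle\mathcal P_\Omega F,F'\rangle,\qquad \|F\|_\Omega^2=\langle F,F\rangle_\Omega,\qquad \|F\|_{\max}=\min_{F=PQ^\top}\|P\|_{2,\infty}\|Q\|_{2,\infty}.$$

Section 2 gives the assumptions and Section 3 the algorithm and results. Section 4 proves the convergence theorem. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Ramanujan Graphs and Lifts

Throughout, every row has $d_1$ observed entries and every column has $d_2$. With $d=d_1\wedge d_2$, we have $m=nd$. Let $G$ be the biadjacency matrix and put $\lambda=\sigma_2(G)/\sqrt{d_1d_2}$.

The graph assumptions of [1] give $\lambda\le C_0/\sqrt d$. This holds with $C_0=2$ for Ramanujan graphs, which are defined by $\sigma_2(G)\le\sqrt{d_1-1}+\sqrt{d_2-1}$.

**Definition 1.** The graph has *isometry order* $s$ if, for every $\rho\in(0,1]$ and every $F$ supported on at most $\rho n_1$ rows and at most $\rho n_2$ columns,
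$$\|F\|_\Omega^2\le400\|F\|_F^2+\frac{\rho n_1n_2}{s}\|F\|_{\max}^2,\qquad \|F\|_F^2\le400\|F\|_\Omega^2+\frac{\rho n_1n_2}{s}\|F\|_{\max}^2 .$$

An *$\ell$-lift* of the complete bipartite graph has $d_2$ groups of $\ell$ rows and $d_1$ groups of $\ell$ columns. Each row group is joined to each column group by a perfect matching. It is a simple biregular graph with $p=1/\ell$. In a *random lift* the matchings are independent and uniform. For fixed degrees and $\ell\to\infty$, random lifts meet the Ramanujan bound up to $o(1)$ with probability tending to one [18].

### 2.2 Incoherence Conditions

Let $M^*=U\Sigma^*V^\top$ be a compact SVD, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$ and $\kappa=\sigma_1^*/\sigma_r^*$. Write $P_U=UU^\top$ and $P_U^\perp=\mathbf I-P_U$, and similarly for $V$.

For a matrix $X$ with $n'$ rows, let $\operatorname{kur}(X)$ be the least $K$ such that
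$$K\|z\|^4-n'\sum_i(X_iz)^4$$
is a sum of squares of polynomials in $z$. We assume the following.

- $\mathscr A_1$: $\|U\|_{2,\infty}^2\le\mu r/n_1$ and $\|V\|_{2,\infty}^2\le\mu r/n_2$.
- $\mathscr A_2'$: For every row $i$, the matrix $p^{-1}\sum_{j:(i,j)\in\Omega}V_j^\top V_j$ has its eigenvalues in $[\gamma,1/\gamma]$. For every column $j$, so does $p^{-1}\sum_{i:(i,j)\in\Omega}U_i^\top U_i$.
- $\mathscr A_3$: $\operatorname{kur}(U)\vee\operatorname{kur}(V)\le K$, where $1\le K\le\mu r$.

Assumption $\mathscr A_3$ only names a parameter. It follows from $\mathscr A_1$ with $K=\mu r$, because
$$\mu r\|z\|^4-n_1\sum_i(U_iz)^4=\sum_i(U_iz)^2\big(\mu r\|z\|^2-n_1(U_iz)^2\big).$$
For subspaces spanned by Gaussian or random sign vectors, $K=O(1)$ with high probability when $n_1\wedge n_2\gtrsim r^2$ [14].

Some assumption linking the matrix to the graph is unavoidable: under $\mathscr A_1$ alone, a fixed pattern needs order $n_1n_2$ entries for $r\ge2$ [2, 8]. Assumption $\mathscr A_2'$ is of the type used in [5]. It gives
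$$\gamma\|B\|_F^2\le\|BV^\top\|_\Omega^2\le\gamma^{-1}\|B\|_F^2,\qquad \gamma\|A\|_F^2\le\|UA^\top\|_\Omega^2\le\gamma^{-1}\|A\|_F^2. \tag{1}$$

Assumption $\mathscr A_2$ of [1] requires $\|p^{-1}U_I^\top U_I-\mathbf I\|\le1/64$ for *every* set $I$ of $d_2$ rows, and similarly for $V$. It implies $\mathscr A_2'$ with $\gamma=63/64$, but it is far stronger.

**Proposition 1.** If $r\ge2$ and $\mathscr A_2$ holds, then $p\ge(1+\pi/64)^{-1}>0.95$.

*Proof.* Put $b_k=\operatorname{Re}\big[e^{-2\mathrm i\phi}(U_{k1}+\mathrm iU_{k2})^2\big]$. Then $b_k=(U_kv)^2-(U_kv')^2$ for an orthonormal pair $v,v'$ depending on $\phi$. Hence $\sum_kb_k=0$, and any $d_2$ of the $b_k$ sum to at most $2p/64$.

Averaging over $\phi$ shows that $\sum_k(b_k)_+\ge2/\pi$ for some $\phi$. The sum of the $j$ largest $b_k$ is concave in $j$ and vanishes at $j=0$ and $j=n_1$. At $j=d_2=pn_1$ it is therefore at least $\frac2\pi\min(p,1-p)$. So $\min(p,1-p)\le\pi p/64$, which gives the claim. ∎

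## 3 Problem Setup and Main Results

### 3.1 Factored Model with a Correction Term

For $a=1,2$, call a matrix with $n_a$ rows *flat* if its squared row norms are at most $\mu r/n_a$. Let $\mathcal C_a$ consist of the flat matrices $X$ with at most $r$ columns and $\operatorname{kur}(X)\le K$. When $K=\mu r$, we omit the constraint on $\operatorname{kur}$.

For each number of columns, $\mathcal C_a$ is closed, convex and semidefinite representable. Indeed, $\operatorname{kur}(X)\le K$ holds exactly when there are symmetric matrices $Q_i$ and $\Gamma$ with
$$Q_i\succeq X_i^\top X_i,\qquad \Gamma\succeq n_a\sum_i\operatorname{vec}(Q_i)\operatorname{vec}(Q_i)^\top,\qquad (z\otimes z)^\top\Gamma(z\otimes z)\equiv K\|z\|^4 .$$
Here we use that a product of two positive semidefinite quadratic forms is a sum of squares. The same fact shows that $\mathcal C_a$ is closed under $X\mapsto X\Theta$ when $\|\Theta\|\le1$. By Cauchy–Schwarz, or by flatness when $K=\mu r$,
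$$\|X_I\|\le(\rho K)^{1/4}\qquad\text{for }X\in\mathcal C_a,\ |I|\le\rho n_a,\ \rho K\le1. \tag{2}$$

A stage starts from an estimate with compact SVD $\hat U\Sigma\hat V^\top$ and an error bound $\tau$. Define the scaled projections
$$\mathcal P_a(Z)=\arg\min_{X\in\mathcal C_a}\|(X-Z)\Sigma\|_F .$$
Let $\Pi$ project onto the right singular vectors of $\hat U-\mathcal P_1(\hat U)$ whose singular values exceed 1. Set $X_0=\mathcal P_1(\hat U)(\mathbf I-\Pi)$, and define $Y_0$ from $\hat V$ in the same way.

We linearize $X\Sigma Y^\top$ at $(X_0,Y_0)$ and add a correction $N$:
$$\mathcal M(X,Y,N)=X\Sigma Y_0^\top+X_0\Sigma Y^\top-X_0\Sigma Y_0^\top+N .$$
If the estimate is zero, the factors are empty and $\mathcal M=N$. For a small parameter $\delta$, the loss is
$$f=\tfrac12\|M^*-\mathcal M\|_\Omega^2+\psi(N),$$
$$\psi(N)=\tfrac12\sum_i\Big(\|N_i\|-\tfrac{\tau}{\delta}\sqrt{K/n_1}\Big)_+^2+\tfrac12\sum_j\Big(\|(N^\top)_j\|-\tfrac{\tau}{\delta}\sqrt{K/n_2}\Big)_+^2 .$$
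The correction supplies singular directions that the estimate has missed. The penalty stops it from concentrating on a few rows or columns.

### 3.2 Stagewise Scaled Projected Gradient Descent

The direction for $N$ comes from a singular value deflation in which every row and column has a budget.

**Algorithm 1** (input $R$, output $\operatorname{Dir}(R)$).

Each row index has budget $\nu_i=\mu r/n_1$, and each column index has budget $\nu_i=\mu r/n_2$. All loads $a_i$ start at 0. An index is *alive* while $a_i<\nu_i$. The operator $\mathcal D_t$ zeroes the rows and columns that are dead at the start of round $t$.

Set $F_0=0$ and $E_0=0$. For $t=0,1,\dots$:

1. Put $R_t=\mathcal D_t(R-F_t)$, and stop if $R_t=0$. Choose a unit vector $x_t$ in the range of $R_t$ with $\sigma_t:=\|R_t^\top x_t\|\ge\|R_t\|/2$. Stop if $r\sigma_t^2\le E_t$.
2. Put $y_t=R_t^\top x_t/\sigma_t$ and $z_t=(x_t,y_t)$. Let $O(\alpha)$ be the set of alive $i$ with $a_i+\alpha z_{t,i}^2>\nu_i$. Let $\alpha_t$ be the largest $\alpha\in(0,1]$ with $\sum_{i\in O(\alpha)}z_{t,i}^2\le1/128$.
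3. Obtain $(\tilde x_t,\tilde y_t)$ by zeroing $z_t$ on $O(\alpha_t)$. Add $\alpha_tz_{t,i}^2$ to each load $a_i$, and set
$$F_{t+1}=F_t+\alpha_t\sigma_t\tilde x_t\tilde y_t^\top,\qquad E_{t+1}=E_t+\alpha_t\sigma_t^2 .$$

With $F,E$ the final values, return $F/\sqrt{5E+\|F\|_F^2}$. Return $0$ if $R=0$.

**Algorithm 2** (stagewise scaled PGD; input $\mathcal P_\Omega(M^*),r,\mu,K,\gamma,\delta$).

Set $M_0=0$ and $h=\delta^3$. For $k=0,1,\dots$:

1. Set up the model at $M_k$ with $\tau=2^{-k}\gamma^{-1/2}\|M^*\|_\Omega$. Start from $(X,Y,N)=(X_0,Y_0,0)$.
2. While $f>\sqrt\delta\,\tau^2$, compute $R=p^{-1}\mathcal P_\Omega(M^*-\mathcal M)$ and update
$$X\leftarrow\mathcal P_1(X+hRY_0\Sigma^{-1}),\qquad Y\leftarrow\mathcal P_2(Y+hR^\top X_0\Sigma^{-1}),$$
$$N\leftarrow(1-h)N+h\,\frac{1000\,\tau}{\delta}\operatorname{Dir}\big(R-\nabla\psi(N)\big).$$
3. Let $M_{k+1}$ be a best approximation of $\mathcal M(X,Y,N)$ of rank at most $r$.

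**Theorem 1.** For every $\gamma\in(0,1]$ there are $\delta,C>0$, depending only on $\gamma$, with the following property. Suppose that $M^*$ satisfies $\mathscr A_1$, $\mathscr A_2'$ and $\mathscr A_3$, and that either

- (i) $\lambda\mu r\le\delta^4$, or
- (ii) the graph has isometry order $s\ge\delta^{-12}(\mu+K)r$.

Then every stage of Algorithm 2 ends after at most $C$ iterations, and
$$\|M_k-M^*\|_F\le\gamma^{-1}2^{-k}\|M^*\|_F\qquad\text{for all }k\ge0 .$$

**Theorem 2.** There is an absolute constant $c>0$ such that a random lift with $d\ge2$ has isometry order $cd/\log^2d$ with probability $1-O(1/n)$.

Since $m=nd$ and $K\le\mu r$, these theorems give the new lines of the table.

**Corollary 1.** Fix $\gamma$. The conclusion of Theorem 1 holds simultaneously for all $M^*$ satisfying $\mathscr A_1$, $\mathscr A_2'$ and $\mathscr A_3$:

- (a) on every biregular graph with $\lambda\le C_0/\sqrt d$, if $m\ge C_\gamma C_0^2\mu^2nr^2$;
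- (b) on all but an $O(1/n)$ fraction of lifts, if $m\ge C_\gamma(\mu+K)\,nr\log^2(2\mu r)$.

**Remark 1 (cost).** We treat projections and SVDs of factored matrices as exact. If $x_t$ is computed by the randomized power method, then with probability $1-O(n^{-10})$ a stage takes $O(mr\log^5n)$ operations and $O(1)$ projections (Appendix C). For $K=\mu r$, a projection maps each row $Z_i$ to $Z_i\Sigma^2(\Sigma^2+t_i\mathbf I)^{-1}$, where $t_i\ge0$ is the least feasible scalar. For $K<\mu r$, it is a semidefinite program of polynomial size.

### 3.3 Scaled Projected Gradient Descent

With $R=p^{-1}\mathcal P_\Omega(XY^\top-M^*)$, the iteration of [1, Algorithm 2] forms
$$\bar X=X-\eta RY(Y^\top Y)^{-1},\qquad \bar Y=Y-\eta R^\top X(X^\top X)^{-1}. \tag{3}$$
It then shrinks those rows of $\bar X$ for which $\sqrt{n_1}\|\bar X_i\bar Y^\top\|>1.1\sqrt{\mu r}\,\sigma_1^*$, and treats $\bar Y$ likewise.

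**Theorem 3.** Under the hypotheses of Theorem 1, let $0<\eta\le\gamma/4$ and $k\ge C_\gamma\log(n\kappa/\eta)$. Start this iteration from any factorization $M_k=X^0(Y^0)^\top$ with $r$ columns. Then, for some $c_\gamma>0$ and all $j\ge0$,
$$\|X^j(Y^j)^\top-M^*\|_F\le\tfrac1{10}(1-c_\gamma\eta)^j\sigma_r^* .$$

For $\gamma=63/64$, this covers all the step sizes $\eta\le0.145$ allowed in [1].

## 4 Convergence Analysis of Stagewise Scaled PGD

In this section the hypotheses of Theorem 1 hold. Constants $C$ depend on $\gamma$ but **not on $\delta$**, and $\delta$ is chosen small in terms of them.

### 4.1 Proof Sketch

Define
$$\|N\|_L=\inf\{\|Q\|_F:N=XQ^\top,\ X\text{ flat}\},\qquad \|N\|_R=\inf\{\|P\|_F:N=PY^\top,\ Y\text{ flat}\},$$
where the factors may have any number of columns. These are norms. For the triangle inequality, take two factorizations of costs $b_1,b_2$ and concatenate their flat factors with weights $\sqrt{b_a/(b_1+b_2)}$. Neither norm increases when rows or columns are zeroed. Put
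$$\|N\|_\flat=\max\big\{\|N\|_F,\ \|N\|_L,\ \|N\|_R,\ \|N\|_*/\sqrt r\big\}.$$

Let $\theta=\delta^8/K$. Let $\operatorname{tail}(N)$ be the largest Frobenius norm of a restriction of $N$ to at most $\theta n_1$ rows, or to at most $\theta n_2$ columns. This is a seminorm.

Hypotheses (i) and (ii) enter only through the next two propositions.

**Proposition 2 (Local Curvature Condition).** If $W=UA^\top+BV^\top+N$ and $\|A\|_F,\|B\|_F,\|N\|_\flat\le b$, then
$$\|W\|_F\le C\big(\|W\|_\Omega+\operatorname{tail}(N)+\delta^2b\big).$$

**Proposition 3 (Local Smoothness Condition).** For every $N$,
$$\|N\|_\Omega\le C\|N\|_F+C\delta^2(\|N\|_L+\|N\|_R).$$

The model of each stage contains $M^*$, and smoothness lets the iterations make $f$ small. Curvature then turns a small loss into a small error. No step compares the error with $\sigma_r^*$, which is why $\kappa$ does not appear.

**Proposition 4.** If $\|M_k-M^*\|_F\le\tau$, then the stage ends within $C\delta^{-4}$ iterations and $\|M_{k+1}-M^*\|_F\le\tau/2$.

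### 4.2 Useful Lemmas

The first lemma is a form of the mixing inequality used in [1, 2].

**Lemma 1.** For all $F,F'$, we have $|\langle F,F'\rangle_\Omega-\langle F,F'\rangle|\le\lambda\mu r\|F\|_L\|F'\|_R$.

*Proof.* The matrix $H=G/p-\mathbf 1\mathbf 1^\top$ has norm $\lambda\sqrt{n_1n_2}$. Let $F=XQ^\top$ and $F'=PY^\top$ with $X,Y$ flat. The difference equals $\sum_{ij}H_{ij}\langle X_i\otimes P_i,Q_j\otimes Y_j\rangle$. Its absolute value is at most $\|H\|\,\|X\|_{2,\infty}\|P\|_F\|Y\|_{2,\infty}\|Q\|_F$. ∎

Given an ordering of the rows, say that row $i$ has *level* $k$ if $2^{-k-1}<i/n_1\le2^{-k}$. Define column levels in the same way using $n_2$.

**Lemma 2.** Suppose that the graph has isometry order $s$. Let $\mathcal L$ be the set of $(i,j)$ with $\operatorname{lev}(i)\ge\operatorname{lev}(j)$, or the corresponding set with strict inequality. Let $F=PQ^\top$, where $\|P\|_{2,\infty}^2\le a/n_1$ and $\|Q_j\|\le w_j$ for a nonincreasing sequence $w$. Then
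$$\|F_{\mathcal L}\|_\Omega^2\le400\|F_{\mathcal L}\|_F^2+4a\|w\|^2/s .$$
The same holds with the two norms exchanged. Both statements also hold with the roles of rows and columns exchanged.

*Proof.* Split $\mathcal L$ by column level. The piece at level $k$ is a rectangle with at most $2^{-k}n_1$ rows and $2^{-k}n_2$ columns. If $j_k$ is the first column of level $k$, the restriction of $F$ to this rectangle has squared max norm at most $aw_{j_k}^2/n_1$.

By Definition 1, it remains to show that $\sum_k2^{-k}n_2w_{j_k}^2\le4\|w\|^2$, where the sum runs over nonempty levels. For $v>0$, let $k_0$ be the least $k$ with $w_{j_k}^2>v$, if there is one. Then
$$\sum_{k:\,w_{j_k}^2>v}2^{-k}n_2\le2^{1-k_0}n_2\le4j_{k_0}\le4\,\#\{j:w_j^2>v\}.$$
Integrate over $v$. ∎

An *atom* is a matrix $A\Lambda B^\top$, where $\Lambda$ is positive diagonal, $A\in\mathcal C_1$, $B\in\mathcal C_2$, and
$$\|A\|,\ \|B\|,\ \|A\Lambda\|_F,\ \|B\Lambda\|_F\le1 .$$
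Every atom has $\flat$-norm at most 1. By (2), its restriction to a fraction $\rho\le1/K$ of the rows, or of the columns, has Frobenius norm at most $(\rho K)^{1/4}$.

**Lemma 3.** Algorithm 1 completes at most $n_1+n_2+5r$ rounds, and $S=\operatorname{Dir}(R)$ satisfies $\|S\|_\flat\le1$. For every atom $S^*$ there is a matrix $S'$ with
$$\|S'\|_L\vee\|S'\|_R\le1,\qquad\|S^*-S'\|_F\le6\delta,\qquad\langle R,S'\rangle\le\frac{100}\delta\langle R,S\rangle .$$

*Proof.* If $R=0$, take $S'=S^*$. Assume $R\neq0$.

*Step 1: size of the output.* The vector $z_t$ is supported on alive indices, and it agrees with $(\tilde x_t,\tilde y_t)$ on those that survive round $t$. Hence
$$R_{t+1}=\mathcal D_{t+1}\big((\mathbf I-\alpha_tx_tx_t^\top)R_t\big), \tag{4}$$
so $\|R_t\|$ is nonincreasing. If round $t$ is completed, then $r\sigma_t^2>E_t\ge\frac14\sigma_t^2\sum_{t'<t}\alpha_{t'}$. Thus $\sum_t\alpha_t\le5r$.

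If $\alpha_t<1$, maximality shows that the indices dying in round $t$ carry more than $1/128$ of squared mass in $z_t$. In particular, some index dies. This bounds the number of rounds.

The matrices with columns $\sqrt{\alpha_t}\tilde x_t$ and $\sqrt{\alpha_t}\tilde y_t$ are flat by construction. Therefore $\|F\|_L,\|F\|_R\le\sqrt E$. Also $\|F\|_*\le\sum_t\alpha_t\sigma_t\le\sqrt{5rE}$. It follows that $\|S\|_\flat\le1$.

*Step 2: correlation with $R$.* We have $\|x_t-\tilde x_t\|+\|y_t-\tilde y_t\|\le1/8$, so $\tilde x_t^\top R_t\tilde y_t\ge\frac34\sigma_t$. On alive indices $R=R_t+F_t$, and so
$$\langle R,F_{t+1}-F_t\rangle\ge\tfrac34\alpha_t\sigma_t^2+\langle F_t,F_{t+1}-F_t\rangle\ge\tfrac14\alpha_t\sigma_t^2+\tfrac12\big(\|F_{t+1}\|_F^2-\|F_t\|_F^2\big).$$
Summing gives $\langle R,F\rangle\ge(5E+\|F\|_F^2)/20$. Hence $\langle R,S\rangle\ge\sqrt E/9$.

*Step 3: construction of $S'$.* Write $S^*=A\Lambda B^\top$ and put $\omega=\sqrt E/\delta$. For $k\in\mathbb Z$, let $S_k$ be the sum of the rank-one terms of $S^*$ with $2^k\le\Lambda_{ll}<2^{k+1}$. Let $t_k$ be the first $t$ with $\|R_t\|\le2^k\omega$, or the stopping round if there is none. Set
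$$S'=\sum_k\mathcal D_{t_k}S_k=A'\Lambda B'^\top .$$
Here $A',B'$ arise from $A,B$ by zeroing entries, so $\|S'\|_L,\|S'\|_R\le1$.

Suppose index $i$ dies in round $t(i)$. It is zeroed in term $l$ only if $\Lambda_{ll}\le2\|R_{t(i)}\|/\omega$. Moreover,
$$\nu_i\|R_{t(i)}\|^2\le4\sum_{t\le t(i)}\alpha_t\sigma_t^2z_{t,i}^2 .$$
Summing over dead indices and using flatness gives
$$\|(A-A')\Lambda\|_F^2+\|(B-B')\Lambda\|_F^2\le32E/\omega^2=32\delta^2 .$$
The sets of terms in which different indices are zeroed are nested. Each entry of $S^*-S'$ therefore equals the corresponding entry of $(A-A')\Lambda B^\top$ or of $A\Lambda(B-B')^\top$. Hence $\|S^*-S'\|_F\le6\delta$.

*Step 4: comparison.* The definition of an atom gives
$$\|S_k\|\le2^{k+1},\qquad\sum_k2^k\|S_k\|_*\le1,\qquad\sum_k\|S_k\|_*\le\sqrt r .$$
The stopping rule gives $\|R_{t_k}\|\le2^k\omega+2\sqrt{E/r}$. Also, $t<t_k$ implies $2^k<2\sigma_t/\omega$. Therefore
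$$\begin{aligned}\langle R,S'\rangle&=\sum_k\langle R_{t_k}+\mathcal D_{t_k}F_{t_k},S_k\rangle\le\omega+2\sqrt E+\sum_k2^{k+1}\sum_{t<t_k}\alpha_t\sigma_t\\&\le\omega+2\sqrt E+8E/\omega\le11\sqrt E/\delta .\end{aligned}$$
Step 2 completes the proof. ∎

### 4.3 Proof of the Local Curvature and Smoothness Conditions

*Proof of Proposition 3.* In case (i), apply Lemma 1 with $F=F'=N$.

In case (ii), write $N=XQ^\top=PY^\top$ with $X,Y$ flat. Order the rows by decreasing $\|P_i\|$ and the columns by decreasing $\|Q_j\|$. Apply Lemma 2 to the first factorization on $\mathcal L$, and to the second on its complement. This gives
$$\|N\|_\Omega^2\le400\|N\|_F^2+\frac{4\mu r}s\big(\|Q\|_F^2+\|P\|_F^2\big).$$
Take the infimum over factorizations and use $\mu r/s\le\delta^4$. ∎

*Proof of Proposition 2.* Scale so that $b=1$.

*Case (i).* Split $W$ into the orthogonal parts
$$W_1=P_UW,\qquad W_2=P_U^\perp WP_V,\qquad W_3=P_U^\perp NP_V^\perp .$$
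We have $\|W_1\|_L,\|W_2\|_R\le\|W\|_F\le3$. Also $\|W_3\|_L\le\|N\|_L+\|P_UN\|_L\le2$, and likewise $\|W_3\|_R\le2$. Apply (1) to $W_1$ and $W_2$. Apply Lemma 1 to $\|W_3\|_\Omega^2$ and to the three cross terms. We obtain $\|W\|_\Omega^2\ge\gamma\|W\|_F^2-C\delta^4$.

*Case (ii).* Since $\|W\|_*\le3\sqrt r$, we can write $W=PQ^\top$ with $\|P\|_F^2=\|Q\|_F^2\le3\sqrt r$. Order the rows and columns by decreasing weights
$$w_i^2=\|B_i\|^2+\|P_i\|^2/\sqrt r,\qquad w_j'^2=\|A_j\|^2+\|Q_j\|^2/\sqrt r .$$
Both $\|w\|^2$ and $\|w'\|^2$ are at most 4. Let $I$ be the first $\lfloor\theta n_1\rfloor$ rows and $J$ the first $\lfloor\theta n_2\rfloor$ columns. Let $\mathcal L=\{(i,j):\operatorname{lev}(i)\ge\operatorname{lev}(j)\}$.

We first bound $W$ outside $I$ and $J$. For $i\notin I$ we have $\|P_i\|^2\le4\sqrt r/(\theta n_1)$, and similarly for $Q_j$ with $j\notin J$. Lemma 2, applied on $\mathcal L$ and on its complement, gives
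$$\|W_{I^c\times J^c}\|_F^2\le400\|W\|_\Omega^2+\frac{128\,r}{\theta s}\le400\|W\|_\Omega^2+128\,\delta^4 . \tag{5}$$

Next consider $W_I=U_IA^\top+B_IV^\top+N_I$. By (2), $\|U_I\|,\|V_J\|\le\delta^2$. If $i\in I$ and $(i,j)\notin\mathcal L$, then $j/n_2<i/n_1\le\theta$, so $j\in J$. Thus $(B_IV^\top)_{\mathcal L^c}=(B_IV_J^\top)_{\mathcal L^c}$. Lemma 2 with $a=\mu r$ now yields
$$\|(U_IA^\top)_{\mathcal L}\|_\Omega+\|(B_IV^\top)_{\mathcal L^c}\|_\Omega\le C\delta^2 .$$
Proposition 3 gives $\|N_I\|_\Omega\le C(\operatorname{tail}(N)+\delta^2)$. On $\mathcal L$, substitute $B_IV^\top=W_I-U_IA^\top-N_I$. Then (1) gives
$$\sqrt\gamma\,\|B_I\|_F\le\|B_IV^\top\|_\Omega\le\|W\|_\Omega+C(\operatorname{tail}(N)+\delta^2).$$
Since $\|W_I\|_F\le\delta^2+\|B_I\|_F+\operatorname{tail}(N)$, the rows in $I$ satisfy the required bound. The transposed argument bounds the columns in $J$. Adding (5) finishes the proof. ∎

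### 4.4 Each Stage Is Initialized Well

From now on, scale so that $\tau=1$, and assume $\|M_k-M^*\|_F\le1$. Put $X^*=P_U\hat U\in\mathcal C_1$ and $Y^*=P_V\hat V\in\mathcal C_2$.

**Lemma 4.** We have $X_0\in\mathcal C_1$, $\|X^*-X_0\|\le3$ and $\|(X^*-X_0)\Sigma\|_F\le3$, and likewise for $Y_0$. There are atoms $S_1^*,S_2^*$ such that $N^*=9S_1^*+S_2^*$ satisfies
$$\mathcal M(X^*,Y^*,N^*)=M^*,\qquad\psi(N^*)\le C\delta .$$

*Proof.* Let $D=\hat U-\mathcal P_1(\hat U)$. Since $X^*$ is feasible,
$$\|D\Sigma\|_F\le\|(\hat U-X^*)\Sigma\|_F=\|P_U^\perp M_k\|_F\le1 .$$
The choice of $\Pi$ gives $\|D(\mathbf I-\Pi)\|\le1$, so $\|X_0\|\le2$. For every vector $z$, it also gives $\|\Pi z\|\le\|Dz\|$ and $\|D(\mathbf I-\Pi)z\|\le\|Dz\|$. Since $\hat U-X_0=D(\mathbf I-\Pi)+\hat U\Pi$, we get $\|(\hat U-X_0)\Sigma\|_F\le2$. The first claims follow.

Now set
$$N^*=(X^*-X_0)\Sigma(Y^*-Y_0)^\top+P_U(M^*-M_k)P_V .$$
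The first term is 9 times an atom, by convexity and symmetry of $\mathcal C_a$. The second is an atom, as its SVD shows. The identity $X^*\Sigma Y^{*\top}=P_UM_kP_V$ gives $\mathcal M(X^*,Y^*,N^*)=M^*$.

Finally, $\|N^*\|_F\le10$. So at most a fraction $100\delta^2/K$ of the rows exceed the threshold in $\psi$. By (2), their total squared norm is at most $1000\delta$. The same holds for columns. ∎

### 4.5 Convergence Analysis

*Proof of Proposition 4.* Let $D$ be a difference of two members of $\mathcal C_1$, and split
$$D\Sigma Y_0^\top=D\Sigma Y^{*\top}+Z,\qquad Z=D\Sigma(Y_0-Y^*)^\top .$$
Lemma 4 and (2) give
$$\|Z\|_F\le3\|D\Sigma\|_F,\quad\|Z\|_R\le2\|D\Sigma\|_F,\quad\|Z\|_L\le6,\quad\operatorname{tail}(Z)\le2\delta^2(3+\|D\Sigma\|_F). \tag{6}$$
By (1) and Proposition 3,
$$\|D\Sigma Y_0^\top\|_\Omega\le C\|D\Sigma\|_F+C\delta^2 . \tag{7}$$
The transposed versions of (6) and (7) hold as well.

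*The potential.* Write
$$\xi=(X\Sigma,Y\Sigma),\quad\xi^*=(X^*\Sigma,Y^*\Sigma),\quad g=(RY_0,R^\top X_0),\quad R'=R-\nabla\psi(N),$$
and put $\beta=1000/\delta$ and $S=\operatorname{Dir}(R')$. The loss is convex in $(\xi,N)$, with gradient $-(g,R')$. The penalty is half the sum of the squared distances to two convex sets. Hence $\nabla\psi$ is 2-Lipschitz and $\|\nabla\psi\|_F\le2\sqrt\psi$. Define
$$\Phi=f+\tfrac12\|\xi-\xi^*\|_F^2 .$$
By Lemma 4, (7) and Proposition 3, its initial value $\Phi_0$ is at most $C$. By Lemma 3, $\|N\|_\flat\le\beta$ throughout the stage.

*One iteration.* Suppose that $\Phi\le\Phi_0$ and $f>\sqrt\delta$. Mark updated quantities by $+$, and let $\Delta=\xi^+-\xi$. The point $\xi^+$ is the Euclidean projection of $\xi+hg$ onto a convex set containing $\xi$ and $\xi^*$. Therefore $\langle g,\Delta\rangle\ge\|\Delta\|_F^2/h$ and
$$\tfrac12\|\xi^+-\xi^*\|_F^2\le\tfrac12\|\xi-\xi^*\|_F^2+h\langle g,\Delta\rangle-h\langle g,\xi^*-\xi\rangle . \tag{8}$$
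We have $\|N^+-N\|_\flat\le2h\beta\le C\delta^2$. So (7) and Proposition 3 give
$$f^+\le f-\langle g,\Delta\rangle-h\langle R',\beta S-N\rangle+C\|\Delta\|_F^2+C\delta^4 . \tag{9}$$

Apply Lemma 3 to either atom $S^*$ in $N^*$. Since $f\le C$, Proposition 3 gives
$$\langle R',S^*-S'\rangle\le\sqrt{2f}\,\|S^*-S'\|_\Omega+2\sqrt f\,\|S^*-S'\|_F\le C\delta .$$
Hence $\langle R',N^*\rangle\le\beta\langle R',S\rangle+C\delta$. Convexity and Lemma 4 give
$$\langle g,\xi^*-\xi\rangle+\langle R',N^*-N\rangle\ge f-C\delta .$$
Add (8) and (9) and insert the last two bounds. For small $\delta$,
$$\Phi^+\le\Phi-\Big(\frac{1-h}h-C\Big)\|\Delta\|_F^2-h(f-C\delta)\le\Phi-\delta^4 .$$
By induction, $\Phi\le\Phi_0$ throughout, and the loop stops within $C\delta^{-4}$ iterations.

*The final error.* At termination,
$$W:=M^*-\mathcal M=X^*\Sigma(Y^*-Y)^\top+(X^*-X)\Sigma Y^{*\top}+\widetilde N,$$
where
$$\widetilde N=N^*-N+(X^*-X)\Sigma(Y_0-Y^*)^\top+(X_0-X^*)\Sigma(Y^*-Y)^\top .$$
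Since $\Phi\le C$, the first two terms of $W$ have the form $UA^\top+BV^\top$ with $\|A\|_F,\|B\|_F\le C$.

The last two terms of $\widetilde N$ have rank at most $r$. By (6), they have $\flat$-norm at most $C$ and tail at most $C\delta^2$. The same bounds hold for $N^*$. The penalty gives
$$\operatorname{tail}(N)\le\sqrt{2\psi(N)}+\sqrt{\theta K}/\delta\le C\delta^{1/4}.$$
Thus $\|\widetilde N\|_\flat\le C/\delta$ and $\operatorname{tail}(\widetilde N)\le C\delta^{1/4}$. Also $\|W\|_\Omega\le\sqrt2\,\delta^{1/4}$.

Proposition 2 now gives $\|W\|_F\le C\delta^{1/4}\le1/4$. Since $M^*$ has rank $r$, truncation at most doubles the error. ∎

*Proof of Theorem 1.* By (1), $\gamma^{-1/2}\|M^*\|_\Omega$ lies between $\|M^*\|_F$ and $\gamma^{-1}\|M^*\|_F$. Apply Proposition 4 inductively, starting from $M_0=0$. ∎

## Appendices

### A. Isometry Order of Random Lifts

We use two published facts.

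- **Grothendieck's inequality** (see [10]). A matrix of max norm at most $1/2$ is a convex combination of matrices $xy^\top$ with sign vectors $x,y$.
- **The permanent inequality** [19]. For a uniform permutation $\pi$ of $[\ell]$ and nonnegative functions $\phi_i$,
$$\mathbb E\prod_i\phi_i(\pi(i))\le\prod_i\Big(\frac1\ell\sum_j\phi_i(j)^2\Big)^{1/2}.$$

*Proof of Theorem 2.* All constants here are absolute. Apply the permanent inequality to each matching. For every fixed set $D$ of entries and every real $v$, it gives
$$\mathbb E\,e^{v|D\cap\Omega|}\le\exp\big(\tfrac12(e^{2v}-1)\,p|D|\big). \tag{10}$$
Taking $v=\pm1$, with probability at least $1-2e^{-z}$ we have
$$|D\cap\Omega|\le4p|D|+z,\qquad p|D|\le3|D\cap\Omega|+3z . \tag{11}$$

At the cost of a factor 2 in $s$, it suffices to treat dyadic $\rho\ge1/n$. There are at most $(e/\rho)^{2\rho n}$ rectangles $I\times J$ with $|I|\le\rho n_1$ and $|J|\le\rho n_2$. Let $F$ be supported on one of them, and scale so that $\|F\|_{\max}=1/2$. Since $n/p=n_1n_2/d$, it is enough to prove
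$$\|\mathcal P_\Omega F\|_F^2\le400p\|F\|_F^2+C\rho n\log^2d,\qquad p\|F\|_F^2\le400\|\mathcal P_\Omega F\|_F^2+C\rho n\log^2d . \tag{12}$$

*Small rectangles: $\rho\le d^{-2}$.* Here $p|I||J|\le\rho^2nd\le\rho n$, which gives the second inequality. Use (10) with $e^{2v}=1/(\rho d)$. A fixed rectangle contains more than $24\rho n$ edges with probability at most
$$e^{\rho n/2}(\rho d)^{12\rho n}\le e^{\rho n/2}\rho^{6\rho n}.$$
The union bound over rectangles is at most $\rho^{2\rho n}\le n^{-2}$. Outside this event, the first inequality holds because $|F_{ij}|\le1$.

*Large rectangles: $\rho>d^{-2}$.* Let $u$ range over $2^{-1},\dots,2^{-\lceil\log_2d\rceil}$, and put $q_u=\lceil8u^{-2}\log(2d)\rceil$. Consider all sets
$$D=\{(i,j):|\bar F_{ij}|\ge u\},$$
where $\bar F$ is an average of $q_u$ rank-one sign matrices on a common admissible rectangle, extended by zero. There are at most $(e/\rho)^{2\rho n}2^{2\rho nq_u}$ such sets.

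Note that $\log n\le\rho n+2\log d\le C\rho n\log d$. So, with probability $1-O(1/n)$, (11) holds for all these sets and all $\rho,u$, with $z=C\rho nu^{-2}\log d$. Fix such a graph.

Given $F$, draw $q_u$ independent terms from its Grothendieck representation and let $\bar F$ be their average. Let $\mathcal B$ be the set of entries where $|\bar F-F|>u/2$. By Hoeffding's inequality, each entry of the rectangle lies in $\mathcal B$ with probability at most $1/d$. Both $|\Omega\cap(I\times J)|$ and $p|I||J|$ are at most $\rho nd$. Hence some realization satisfies
$$|\mathcal B\cap\Omega|+p|\mathcal B|\le2\rho n .$$
For this realization,
$$\{|F|\ge2u\}\setminus\mathcal B\ \subset\ D\ \subset\ \{|F|\ge u/2\}\cup\mathcal B .$$
By (11),
$$|\{|F|\ge2u\}\cap\Omega|\le4p\,|\{|F|\ge u/2\}|+C\rho nu^{-2}\log d .$$

Multiply by $16u^2$ and sum over the $O(\log d)$ values of $u$. Entries with $|F_{ij}|<2/d$ contribute at most $4\rho n$ to $\|\mathcal P_\Omega F\|_F^2$. Every other entry satisfies $2u\le|F_{ij}|<4u$ for some $u$. Finally, $\sum_{u\le2|F_{ij}|}u^2\le\frac{16}3F_{ij}^2$ and $64\cdot\frac{16}3<400$. This proves the first inequality of (12). The second follows in the same way from the other half of (11).

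The failure probabilities sum to $O(1/n)$. ∎

### B. Convergence Analysis of Scaled PGD

*Proof of Theorem 3.* Let $T=\{UA^\top+BV^\top\}$, with orthogonal projection $\mathcal P_T$. Each $W\in T$ has such a representation with $\|A\|_F^2+\|B\|_F^2=\|W\|_F^2$. Proposition 2 with $N=0$, together with (1), gives
$$c_0\|W\|_F^2\le\|W\|_\Omega^2\le2\gamma^{-1}\|W\|_F^2\qquad(W\in T),$$
where $c_0>0$ depends only on $\gamma$.

Let $\mathcal A=p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T$ and $\mathcal S(W)=P_UW+WP_V$. On $T$, the eigenvalues of $\mathcal S$ lie in $\{1,2\}$. Define
$$|W|^2=\|W\|_F^2-\tfrac12\|P_UWP_V\|_F^2,$$
which equals $\langle W,\mathcal S^{-1}W\rangle$ on $T$. In this inner product, $\mathcal S\mathcal A$ is self-adjoint on $T$ with spectrum in $[c_0,4/\gamma]$. Hence $\mathrm{Id}-\eta\mathcal S\mathcal A$ has norm at most $1-c_0\eta$ on $T$.

Let $Z=XY^\top=M^*+W$ with $\|W\|_F\le\sigma_r^*/2$. Let $P_X,P_Y$ project onto the ranges of $X,Y$. By (3),
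$$W^+:=\bar X\bar Y^\top-M^*=W-\eta(P_XR+RP_Y)+\eta^2RZ^\dagger R .$$
We have $\|Z^\dagger\|\le2/\sigma_r^*$ and $\|R\|_F\le n\|W\|_F$. Moreover,
$$\|P_X-P_U\|\vee\|P_Y-P_V\|\le\|W\|/\sigma_r^*,\qquad P_U^\perp WP_V^\perp=P_U^\perp WZ^\dagger WP_V^\perp .$$
It follows that
$$\|W^+-(\mathrm{Id}-\eta\mathcal S\mathcal A)\mathcal P_TW\|_F\le Cn^2\|W\|_F^2/\sigma_r^* .$$
Thus $|W|\le c\eta\sigma_r^*/n^2$, with $c$ small in terms of $\gamma$, implies $|W^+|\le(1-c_0\eta/2)|W|$.

In this region no row is shrunk, because
$$\sqrt{n_1}\|\bar X_i\bar Y^\top\|\le\sqrt{\mu r}\,\sigma_1^*+\sqrt n\,\|W^+\|_F\le1.1\sqrt{\mu r}\,\sigma_1^*,$$
and likewise for $\bar Y$. By Theorem 1, $M_k$ lies in this region once $k\ge C_\gamma\log(n\kappa/\eta)$. Induction and $\|W\|_F\le\sqrt2\,|W|$ finish the proof. ∎

### C. Cost of a Stage

In Algorithm 1, take $x_t=\zeta/\|\zeta\|$, where $\zeta=(R_tR_t^\top)^qg$, the vector $g$ is a fresh standard Gaussian, and $q=\lceil C\log n\rceil$.

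Let $g_1$ be the component of $g$ along a top left singular vector of $R_t$. Suppose $g_1^2\ge4^{-q}\|g\|^2$. Then at least half of the squared mass of $\zeta$ lies on singular values above $\|R_t\|/\sqrt2$, so $\sigma_t\ge\|R_t\|/2$. This condition holds in all rounds with probability $1-O(n^{-10})$.

We next bound the number of rounds. Put
$$\Psi=\operatorname{tr}(R_tR_t^\top)^{2q},\qquad\chi=(\zeta,\ R_t^\top\zeta/\|R_t\|).$$
Let $v_i$ be the diagonal entry of $(R_tR_t^\top)^{2q}$ for a row index $i$, and of $(R_t^\top R_t)^{2q}$ for a column index. Then
$$\mathbb E\chi_i^2\le v_i,\qquad\sum_iv_i=2\Psi,\qquad|z_{t,i}|\le2|\chi_i|/\|\zeta\| .$$
Call a round *good* if $\|\zeta\|^2\ge\Psi/2$ and $\sum_{i:v_i>0}\chi_i^4/v_i\le144\Psi$. By the Paley–Zygmund and Markov inequalities, a round is good with conditional probability at least $1/24$.

Consider a good round with $\alpha_t<1$. The dying indices carry squared mass above $1/128$ in $z_t$. By Cauchy–Schwarz, their $v_i$ sum to at least $c\Psi$. At least half of this sum comes from rows, or at least half from columns.

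For a principal submatrix $A[I]$ of a positive semidefinite matrix $A$, Jensen's inequality gives $\operatorname{tr}(A[I]^{2q})\le\sum_{i\in I}(A^{2q})_{ii}$. Deleting the dying indices therefore lowers $\Psi$ by a constant fraction. By (4), the Schatten $4q$-norm satisfies
$$\|R_{t+1}\|_{S_{4q}}\le(1-2c'/q+\alpha_t)\|R_t\|_{S_{4q}}$$
for an absolute constant $c'>0$.

Since $\sum_t\alpha_t\le5r$, only $O(qr)$ rounds have $\alpha_t>c'/q$. Every other good round contracts this norm by the factor $1-c'/q$, and no round increases it. The norm starts below $\sqrt n\|R\|$. Because $\alpha_0\ge1/n$, the stopping rule applies once the norm falls below $\|R\|/(2\sqrt{nr})$.

There are thus $O(qr+q\log n)$ good rounds. By a Chernoff bound, the total number of rounds is $O(r\log^2n)$ with probability $1-O(n^{-10})$.

A stage has $O(1)$ iterations. So every matrix involved is the sum of a matrix supported on $\Omega$ and a factored matrix of rank $O(r\log^2n)$. This includes $\nabla\psi(N)$, which equals $D_1N+ND_2$ for diagonal matrices $D_1,D_2$. Assumption $\mathscr A_2'$ implies $m\ge nr$, so one matrix–vector product costs $O(m\log^2n)$.

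The power iterations therefore cost $O(mr\log^5n)$ in total. This also covers the residuals, the sorting that finds each $\alpha_t$, and the SVDs of the factored matrices, which proves the bound in Remark 1. ∎
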